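# Minimax estimation of the finite population distribution function under nonparametric location and location-scale regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the distribution function of a finite population at a point, under a location or location-scale regression on a randomly designed scalar auxiliary variable. The mean and scale functions have known Hölder exponents, which may be arbitrarily small. The error law is unknown, with finite variance and bounded density. Under a design condition that simple random sampling always satisfies, we construct an estimator whose asymptotic mean square error is at most that of Kuo's estimator and, where their theorem applies, at most that of Dorfman and Hall's. Away from critical exponents, and when certain higher-order scores are square integrable and linearly independent, it is locally asymptotically minimax, with a constant given by projection on those scores. Normal errors violate the independence in the location-scale model if the exponent of the mean is below 1/4. The minimax constant then exceeds the projection by at least the leading eigenvalue of a covariance operator, and by exactly that amount if both exponents exceed 1/6.

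*Key words and phrases.* Auxiliary information, Bhattacharyya scores, heteroscedasticity, local asymptotic minimax risk, model-based sampling.

## 1. Introduction

A population has $N$ units. An auxiliary variable $x$ is recorded for all of them, and a variable $y$ for a sample of $n$. With $i$ running over the sample and $j$ over the other $M=N-n$ units, we wish to estimate
$$F(t)=N^{-1}\Big\{\sum_i I(y_i\le t)+\sum_j I(y_j\le t)\Big\}$$
at a fixed $t$. We consider two models, in which the errors are independent with an unknown common law $G$:

1. $y=m(x)+\varepsilon$, with $m$ unknown.
2. $y=m(x)+\sigma(x)\varepsilon$, with $m$ and $\sigma$ unknown.

Chambers and Dunstan (1986) estimated $F(t)$ from the residuals of a linear fit, and Kuo (1988) smoothed the indicators $I(y_i\le t)$ directly. Dorfman and Hall (1993) (henceforth DH) replaced the linear fit by a kernel smoother. Their Theorem 1 gives the bias and variance of the resulting estimator in model 1, for twice differentiable $m$. They left model 2 for later work, and could not decide whether their estimator improves on the sample distribution function.

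Later survey work includes a linear model with unknown variance function [Lombardía, González-Manteiga and Prada-Sánchez (2005)] and model-assisted local polynomial estimators [Johnson, Breidt and Opsomer (2008)]. Pasquazzi and De Capitani (2016) studied a modification of Kuo's estimator that leaves its leading mean square error unchanged.

The closest optimality results known to us concern independent, identically distributed data. Müller (2009) obtained efficient imputation estimators for parametric regression functions. Schick and Wefelmeyer (2013) estimated the response density efficiently in model 1, for $m$ twice differentiable with positive derivative. They showed that the plug-in estimator needs a correction unless the errors are normal. The simplest case of our constant, (2.5) below, is the analogue of theirs.

This paper asks for the smallest attainable mean square error, including its constant, at each level of smoothness. Theorem 1 gives an upper bound in both models. Theorem 2 shows that it is exact under the conditions listed in the abstract. Theorem 3 treats normal errors in model 2, where the projection formula fails and an eigenvalue must be added.

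Several tools are borrowed:

- The higher-order scores are those of Bhattacharyya (1946). Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) project on them to reduce bias when the likelihood is known. Here they are unknown and may be nearly dependent.
- Bias removal by $U$-statistics follows Robins, Li, Tchetgen Tchetgen and van der Vaart (2008).
- Priors with prescribed moments, and the threshold 1/4, appear in variance estimation [Wang, Brown, Cai and Levine (2008)].
- The lower bound uses the van Trees argument [Gill and Levit (1995)].

A different obstruction caused by normal noise, affecting rates in partially linear models, is studied by Jin, Mackey and Syrgkanis (2025).

Section 2 presents the estimator and Section 3 the lower bounds. Section 4 tabulates the results and lists what remains open. Proofs are in the Appendix.

## 2. A cell calibration estimator

### 2.1. Assumptions

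The $x$-values are independent of each other and of the errors. They have density $p$ in the sample and $q$ outside it, both fixed and bounded away from zero and infinity on $[0,1]$. Expectations include the $x$-values. We assume $n/N\to\pi\in[0,1)$.

Fix $s=(s_1,s_2)\in(0,1]^2$, and let $\|\cdot\|_{s_k}$ be the supremum norm plus the Hölder seminorm of order $s_k$. A *parameter* is a triple $\theta=(m,\sigma,G)$ with $\|m\|_{s_1}<\infty$, $\|\sigma\|_{s_2}<\infty$ and $\inf\sigma>0$, where $G$ has mean zero, finite variance and a bounded density $g$. Put $s_*=\min(s_1,s_2)$. In model 1, $\sigma\equiv1$ and $s_*=s_1$.

We assume throughout that $w=q/p$ satisfies
$$|w(x)-w(x')|\le C|x-x'|^{\beta}\quad\text{for some }\beta\ge0\text{ with }s_*+\beta>1/2. \tag{2.1}$$
This is automatic if $s_*>1/2$. It is also automatic under simple random sampling, where $w\equiv1$.

NOTATION. Write $P\varphi=\int\varphi\,dP$. An index $\alpha=(\alpha_1,\alpha_2)$ is a pair of nonnegative integers, with $\alpha_2=0$ in model 1, and $|\alpha|=\alpha_1+\alpha_2$. Define
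$$D^\alpha\varphi(e)=e^{\alpha_2}\varphi^{(|\alpha|)}(e)=\partial_u^{\alpha_1}\partial_v^{\alpha_2}\varphi(u+ve)\big|_{u=0,\,v=1},$$
$$A=\{\alpha:|\alpha|=1\}\cup\{\alpha:|\alpha|\ge2,\ \alpha\cdot s\le1/2\}.$$

Let $GD^\alpha$ be the functional $\varphi\mapsto G(D^\alpha\varphi)$ on Schwartz functions. The *deficiency* $r$ is $|A|$ minus the dimension of the span of $\{GD^\alpha:\alpha\in A\}$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(G)$. Let $\mathcal L$ consist of those $u\in\mathcal H$ for which $\varphi\mapsto G(u\varphi)$ lies in that span, and let $\Pi$ be the projection on $\mathcal L$. We say that *the scores exist* if each $GD^\alpha$, $\alpha\in A$, is represented in this way by some $\ell_\alpha\in\mathcal H$. Then $\mathcal L$ is the span of the $\ell_\alpha$. For smooth $g$,
$$\ell_\alpha=(-1)^{|\alpha|}(e^{\alpha_2}g)^{(|\alpha|)}/g.$$

Put $\tau=(t-m)/\sigma$, $H(x)=P\{\varepsilon\le\tau(x)\}$ and
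$$\psi_x=w(x)\{I(\cdot\le\tau(x))-H(x)\}\in\mathcal H.$$
With $X$ drawn from $p$, let $\Sigma$ be the covariance operator of $\psi_X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(1-\Pi)\Sigma(1-\Pi)$. Define
$$V=\|E\psi_X\|^2+\operatorname{tr}(\Pi\Sigma),\qquad V_{\rm Kuo}=E\|\psi_X\|^2=V+\sum_k\lambda_k,$$
$$R(v)=(1-\pi)^2v+\pi(1-\pi)\int H(1-H)q.$$

Any estimator can be written as $\check F=N^{-1}\{\sum_iI(y_i\le t)+MT\}$. Put $\bar H=M^{-1}\sum_jH(x_j)$. Since the nonsample errors are independent of the data,
$$E\{\check F-F(t)\}^2=(M/N)^2E(T-\bar H)^2+MN^{-2}\int H(1-H)q. \tag{2.2}$$

### 2.2. The estimator and its mean square error

We post-stratify on very short cells and subtract control variates whose means are nearly the same in every cell.

DEFINITION. Put $L=\log n$ and $K=\lceil9/s_*\rceil$. Let $\varphi_1,\varphi_2,\dots$ be the Hermite functions. Let $\mathcal B$ be the set of sums $\sum_{k\le L}a_k\varphi_k$ with $\sum a_k^2\le L^2$. Without looking at the data, set aside $1+K\lceil L^2\rceil$ folds of $\lfloor n/L^3\rfloor$ sample units each. The other $n_1\sim n$ units form the main sample.

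*Step 1: residuals.* Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins, and winsorize the responses of the first fold at $\pm n^{1/6}$. In each bin let $\hat m$ be their mean. Let $\hat\sigma$ be their mean absolute deviation about $\hat m$ in model 2, and $1$ in model 1. Put $e_i=\{y_i-\hat m(x_i)\}/\hat\sigma(x_i)$ for all sample units, and let $\hat G$ be the empirical law of the first fold's residuals. Divide each bin into equal cells $c$ of width $h\sim n^{-1}\exp(L^{1/2})$.

*Step 2: standardization.* This step takes as input an array $\Gamma=(\Gamma_{\alpha k})$, with $\alpha\in A\cup\{0\}$ and $k\le L$. For $b=\sum a_k\varphi_k$ write $\Gamma_\alpha b=\sum a_k\Gamma_{\alpha k}$. Let $T_{\mu,v}\varphi(e)$ be the Taylor polynomial of degree $K$, in $(\mu,v)$ about $0$, of $\varphi\{(1+v)(e-\mu)\}$. For a law $P$ with mean $\mu$, put
$$\tilde P\varphi=P(T_{\mu,v_K}\varphi).$$
In model 1, $v_K=0$. In model 2,
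$$v_0=0,\qquad v_{l+1}=v_l+\Gamma_0f-P(T_{\mu,v_l}f),$$
where $f\in\mathcal B$ has the least coefficient norm subject to
$$\Gamma_{(0,1)}f=1,\qquad\Gamma_\alpha f=0\ \text{ for }\alpha\in A_0=\{(k,0)\in A:k\ge2,\ ks_1<s_2\}.$$
Thus $\tilde P\varphi$ is a polynomial of fixed degree in finitely many integrals with respect to $P$. Given residuals from cell $c$, let $U_c(\varphi)$ be the corresponding $U$-statistic, in which each product of integrals is replaced by an average over distinct units.

*Step 3: updating.* Start with $\Gamma_{\alpha k}=\hat G(D^\alpha\varphi_k)$, and repeat the following $K$ times. Take $\lceil L^2\rceil$ unused folds, compute $h\sum_cU_c(D^\alpha\varphi_k)$ from each using the current array, and replace $\Gamma_{\alpha k}$ by the median of these values.

*Step 4: calibration.* Let $\hat p_c$ and $\hat q_c$ be the proportions of the main sample and of the nonsample in cell $c$. Put $\hat w_c=\hat q_c/\hat p_c$, and $I_c(e)=I\{e\le(t-\hat m)/\hat\sigma\}$ with $\hat m,\hat\sigma$ evaluated on $c$. Choose $b_c\in\mathcal B$ to minimize
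$$Q=\sum_c\hat p_c\operatorname{var}_{\hat G}(\hat w_cI_c-b_c)$$
subject to $\sum_c\hat p_cb_c=0$ and $\Gamma_\alpha b_c=0$ for all $c$ and all $\alpha\in A$. Break ties by least coefficient norm. From the main sample and the final array compute
$$\hat T=\sum_c\hat q_c\bar I_c-\sum_c\hat p_cU_c(b_c),$$
where $\bar I_c$ is the cell mean of $I(y_i\le t)$. Truncate $\hat T$ to $[0,1]$, set it to zero if any step is undefined, and put
$$\hat F(t)=N^{-1}\Big\{\sum_iI(y_i\le t)+M\hat T\Big\}.$$

The construction uses $s$, but not $\theta$, $p$ or $q$.

**THEOREM 1.** *Let $\theta_n$ be parameters whose Hölder norms, error variances and error densities are uniformly bounded. Suppose that $m_n\to m_0$ and $\sigma_n\to\sigma_0$ uniformly and $G_n\to G_0$ weakly, where $\theta_0$ is a parameter. In model 2, if $s_1\le1/4$ and $s_2>2s_1$, suppose that $G_0$ is not normal. Then*
$$\limsup_{n\to\infty}\,nE_{\theta_n}\{\hat F(t)-F(t)\}^2\le R(V+\lambda_1+\cdots+\lambda_r), \tag{2.3}$$
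*where the right side is computed at $\theta_0$.*

NOTES. (i) The excluded case is covered by running the estimator with $s_2$ lowered to $2s_1$, and computing (2.3) for those exponents. The bound never exceeds $R(V_{\rm Kuo})$, the constant of Kuo's estimator in Theorem 3 of DH.

(ii) In model 1, $r=0$ for every $G$. Indeed, a linear relation among the $GD^\alpha$ says that a polynomial times the characteristic function of $G$ vanishes.

In model 2, $r>0$ means that $g$ satisfies a nontrivial equation $\sum a_\alpha(-1)^{|\alpha|}(e^{\alpha_2}g)^{(|\alpha|)}=0$. If $s_*>1/4$, this would make $(a+be)g$ constant with $(a,b)\ne0$, which is impossible. For logistic errors $r=0$ for every $s$. The logistic density has infinitely many complex poles, whereas a solution of a linear differential equation with polynomial coefficients has finitely many.

(iii) Take model 1 with $s_1>1/4$. Let $J\le\infty$ be the Fisher information of $G$ for location, and put $\Lambda(e)=\int I\{e\le\tau(x)\}q(x)\,dx$. Theorem 1 of DH gives the constant $R(V_{\rm DH})$, where $V_{\rm DH}$ is their $I_3+I_4-I_5^2$. The two constants are
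$$V_{\rm DH}=\operatorname{var}\Lambda(\varepsilon)+\operatorname{var}(\varepsilon)\operatorname{var}\{w(X)g(\tau(X))\}, \tag{2.4}$$
$$V=\operatorname{var}\Lambda(\varepsilon)+J^{-1}\operatorname{var}\{w(X)g(\tau(X))\}. \tag{2.5}$$
Now $J^{-1}\le\operatorname{var}(\varepsilon)$, with equality only for normal errors. So $\hat F$ improves strictly on their estimator for nonnormal errors, unless $wg(\tau)$ is constant. It also needs only $s_1>1/4$ in place of two derivatives.

(iv) These formulas answer the question in Note (iii) of DH. Under simple random sampling, the sample distribution function has constant $R(V_{\rm Kuo})$, and $V_{\rm Kuo}\le1/4$. For normal errors $V_{\rm DH}=V\le V_{\rm Kuo}$. For $G=0.9N(0,1)+0.1N(0,a^2)$ and nonconstant $m$, however, $V_{\rm DH}\to\infty$ as $a\to\infty$. Their estimator can therefore be worse than the sample distribution function by any factor.

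## 3. Lower bounds

### 3.1. General errors

NOTATION. Let $\Theta_\delta$ be the set of parameters with
$$\|m-m_0\|_{s_1}\le\delta,\qquad\|\sigma-\sigma_0\|_{s_2}\le\delta,\qquad|dG/dG_0-1|\le\delta.$$
Define the local minimax constant
$$R^*=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\check F}\sup_{\theta\in\Theta_\delta}nE_\theta\{\check F-F(t)\}^2,$$
where $\check F$ may depend on $\theta_0$, $p$ and $q$. By a diagonal argument, Theorem 1 bounds $\lim_{\delta\downarrow0}\limsup_n\sup_{\Theta_\delta}nE\{\hat F(t)-F(t)\}^2$, and hence also $R^*$.

Call $s$ *noncritical* if no index with $|\alpha|\ge2$ has $\alpha\cdot s=1/2$. In model 1 this means $s_1\notin\{1/4,1/6,1/8,\dots\}$.

**THEOREM 2.** *Suppose that $s$ is noncritical and the scores of $G_0$ exist. Then $R^*\ge R(V)$. If also $r=0$, as is always so in model 1, then $R^*=R(V)$ and $\hat F$ attains this constant.*

NOTES. (i) If $s_*>1/4$, the proof perturbs $m$ and $\sigma$ only by infinitely differentiable functions. No further smoothness assumption can then reduce the constant.

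(ii) In model 1 with standard normal errors, let $\phi$ be the normal density and $\mathrm{He}_l$ the Hermite polynomials. Then
$$V=\operatorname{var}\Lambda(\varepsilon)+\sum_{l=1}^{k}\frac{\operatorname{var}\{w(X)(\phi\,\mathrm{He}_{l-1})(\tau(X))\}}{l!},\qquad k=\max\{1,\lfloor1/(2s_1)\rfloor\}.$$
Under simple random sampling with nonconstant $m$, every term of the sum is positive. As $s_1\downarrow0$, $V$ increases to $V_{\rm Kuo}$.

### 3.2. Normal errors in the location-scale model

For standard normal errors $\ell_{(2,0)}=\ell_{(0,1)}=e^2-1$. A small change in $G$ separates these two scores, and their normalized difference can point in almost any direction. The estimator must guard against the worst such direction.

**THEOREM 3.** *In model 2, let $G_0$ be normal, $s$ noncritical and $s_1<1/4$. Then*
$$R^*\ge R(V+\lambda_1).$$
*If also $s_*>1/6$, equality holds, and the constant is attained by $\hat F$ computed with exponents $(s_1,\min\{s_2,2s_1\})$. Moreover, $\lambda_1>0$ unless $w$ and $\tau$ are both almost everywhere constant.*

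## 4. Summary

Table 1 gives the value $v$ for which the asymptotic mean square error is $R(v)/n$. The minimax rows assume (2.1), noncritical exponents and existence of the scores.

TABLE 1. *Mean square error constants*

| Estimator or bound | Model | Further conditions | $v$ |
|---|---|---|---|
| Kuo | 1 | those of DH | $V_{\rm Kuo}$ |
| Dorfman–Hall | 1 | those of DH | $V_{\rm DH}$ |
| minimax | 1 | none | $V$ |
| minimax | 2 | $r=0$ | $V$ |
| minimax | 2 | nonnormal, $r\ge1$ | between $V$ and $V+\lambda_1+\cdots+\lambda_r$ |
| minimax | 2 | normal, $s_1<1/4$ | at least $V+\lambda_1$ |
| minimax | 2 | normal, $s_1<1/4$, $s_*>1/6$ | $V+\lambda_1$ |

We have not found the exact constant at critical exponents, or for $r\ge1$ outside the last row. Adaptation to unknown exponents is not treated. The tuning in Section 2.2 is chosen for the asymptotic argument, and its behavior in samples of practical size has not been studied.

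## APPENDIX

Subsections are numbered after the parts of the text to which they belong.

### A2.2. Proof of Theorem 1

**(a) Preliminaries.** We drop the subscript on $\theta_n$. In model 2, rescale $\varepsilon$ and $\sigma$ so that $E|\varepsilon|=1$. This preserves the assumptions and the values of $V$, $r$ and the $\lambda_k$.

Call a sequence of functions *tame* if each seminorm $\sup_e|e^k\varphi^{(l)}(e)|$ is bounded by a power of $L$. The Hermite functions span a dense subspace of the Schwartz space, and their seminorms grow polynomially. Hence the members of $\mathcal B$ are tame.

A number is $O^*(\delta)$ if it is at most $\delta$ times a power of $L$. A functional is $O^*(\delta)$ if its values at tame functions are. An operator is $O^*(\delta)$ if it maps tame functions to $\delta$ times tame functions. All bounds are uniform over cells. Put
$$\kappa=n^{-s_*/9},\qquad\rho=h^\gamma,\qquad\gamma=\min\Big\{1,\ \min_{\alpha\notin A\cup\{0\}}\alpha\cdot s\Big\}>\tfrac12.$$
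Then $\kappa^K\le\rho$ and $h^{s_*}\le\kappa$. Also $n^{1/2}\rho$ tends to zero at a polynomial rate.

The loss in (2.2) is bounded, so we may discard events of probability $O(n^{-2})$. By binomial tail bounds, we may assume that every cell count, in each fold, the main sample and the nonsample, is $1+o(1)$ times its mean.

Winsorization causes bias $O(n^{-1/6})$, and $m$ and $\sigma$ vary by $O(n^{-s_*/3})$ within a bin. By Hoeffding's inequality we may therefore assume
$$\sup_x\{|\hat m-m|+|\hat\sigma-\sigma|\}=O^*(\kappa^{3/2}).$$
Consequently $e_i-\varepsilon_i=O^*(\kappa)$ whenever $|\varepsilon_i|\le\kappa^{-1/2}$, and this condition fails with probability $O(\kappa)$.

Let $P_c$ be the law, given the first fold, of a new sample residual from cell $c$. Since $g$ is bounded, the last remark and the Dvoretzky–Kiefer–Wolfowitz inequality allow us to assume that
$$\hat G\text{ and every }P_c\text{ are within }O^*(\kappa)\text{ of }G\text{ in Kolmogorov distance}. \tag{A.1}$$

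Given all cell memberships and the first fold, the remaining residuals in cell $c$ are independent with law $P_c$. Suppose that $\varphi$ and $f$ are tame and $\Gamma_0f=O^*(1)$, and let $\hat P_c$ be the empirical law of $n'$ such residuals. The Hoeffding (1948) decomposition gives
$$U_c(\varphi)=\tilde P_c\varphi+(\hat P_c-P_c)\dot\varphi_c+\Delta_c,\qquad P_c\dot\varphi_c^2=O^*(1),\quad E\Delta_c^2=O^*(n'^{-2}). \tag{A.2}$$
Here $\dot\varphi_c$ is the gradient of $P\mapsto\tilde P\varphi$ at $P_c$, and $\Delta_c$ has mean zero and is uncorrelated with all linear statistics. Finite error variance suffices, because each kernel is a product over distinct units of tame functions and the identity function.

**(b) Comparison of cells.** Let $\mathcal D$ be the class of operators $W=\sum a_\alpha D^\alpha$, summed over a bounded set of indices other than $0$ and $(1,0)$, with $a_\alpha=O^*(h^{\alpha\cdot s})$. Put $S_\nu\varphi=\varphi(\nu\,\cdot)$. We use four facts.

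1. *$\mathcal D$ is closed under sums and products.* By Leibniz's rule, $D^\alpha D^{\alpha'}$ is a combination of the operators $D^{\alpha+\alpha'-(0,l)}$ with $0\le l\le\min(|\alpha|,\alpha'_2)$. These indices have weight at most $(\alpha+\alpha')\cdot s$ and order at least $\max(|\alpha|,|\alpha'|)$. None of them is $0$ or $(1,0)$.
2. *Up to $O^*(\rho)$, the operator $1+W$ has an inverse in $1+\mathcal D$*, namely $\sum_{l\le K}(-W)^l$. Also, the terms of $W$ with $\alpha\notin A$ are $O^*(\rho)$.
3. *$\mathcal D$ is invariant under conjugation by $S_\nu$ for $\nu$ near 1*, because $D^\alpha S_\nu=\nu^{\alpha_1}S_\nu D^\alpha$.
4. *In model 2, if $v=O^*(h^{s_2})$, then $S_{1+v}\in1+\mathcal D+O^*(\rho)$*, by Taylor's formula.

Call a functional *admissible* if it equals $G(1+W)S_\nu$ with $W\in\mathcal D$ and $\nu=1+O^*(\kappa)$. In model 1 we require $\nu=1$. An admissible functional is $G+O^*(\kappa)$. By facts 1–3, any two admissible functionals are related by
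$$G''=G'(1+W)S_\nu+O^*(\rho),\qquad W\in\mathcal D,\quad\nu=1+O^*(\kappa). \tag{A.3}$$

Let $X$ have density proportional to $p$ on $c$. The mean $\mu_c$ of $P_c$ is $O^*(\kappa)$, and the centered residual is $\nu_c\{B_1+(1+B_2)\varepsilon\}$, where
$$\nu_c=\frac{E\sigma(X)}{\hat\sigma},\qquad B_1=\frac{m(X)-Em(X)}{E\sigma(X)},\qquad B_2=\frac{\sigma(X)}{E\sigma(X)}-1.$$
The $B_k$ are independent of $\varepsilon$, have mean zero and are $O(h^{s_k})$. By Taylor's formula, the centered version $P_c^\circ$ of $P_c$ satisfies
$$P_c^\circ=G\Big\{1+\sum_{2\le|\alpha|\le K}\frac{E(B_1^{\alpha_1}B_2^{\alpha_2})}{\alpha_1!\,\alpha_2!}D^\alpha\Big\}S_{\nu_c}+O^*(\rho). \tag{A.4}$$
It is thus admissible up to $O^*(\rho)$.

**LEMMA.** *Suppose that $\Gamma_{\alpha k}=G'D^\alpha\varphi_k+O^*(\delta)$ uniformly in $\alpha$ and $k$, where $G'$ is admissible and $n^{-1/2}\le\delta\le\kappa$. Then Step 2 is well defined for large $n$. There are an admissible $G''=G'+O^*(\delta)$, the same for all cells, and $W_c\in\mathcal D$ such that*
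$$\tilde P_c=G''(1+W_c)+O^*(\kappa\delta+\rho).$$

*Proof.* In model 1, $\tilde P_c=P_c^\circ+O^*(\rho)$. The claim follows from (A.3) and (A.4) with $G''=G'$.

In model 2 we first show that $f$ exists. Suppose there were a nontrivial linear relation among the $G_0D^\alpha$ with $\alpha\in A_0\cup\{(0,1)\}$. Apply it to $e\mapsto\exp(ize)$, using smooth cutoffs. The characteristic function $\zeta$ of $G_0$ then satisfies
$$az\zeta'(z)+\sum_{(k,0)\in A_0}a_k(iz)^k\zeta(z)=0.$$
Since $\zeta\ne0$ near the origin, $a\ne0$, and so $\zeta$ is the exponential of a polynomial. By Marcinkiewicz's theorem, such a characteristic function belongs to a normal or degenerate law [Lukacs (1970)]. If $A_0$ is empty, the law is degenerate, which is impossible. If $A_0$ is nonempty, then $s_1\le1/4$ and $s_2>2s_1$, and normality was excluded.

The functionals are therefore independent, and hence independent on the span of some fixed finite set of Hermite functions. On that span $\Gamma_\alpha\to G_0D^\alpha$. So $f$ exists and has bounded coefficient norm.

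For $v=O^*(\kappa)$, the map $v\mapsto G'S_{1+v}f$ has derivative $1+O^*(\kappa)$. Its value at zero is $\Gamma_0f+O^*(\delta)$. Hence some $G''=G'S_{1+O^*(\delta)}$ satisfies $G''f=\Gamma_0f$ exactly.

Similarly, $\Phi(v)=P_c(T_{\mu_c,v}f)-\Gamma_0f$ has $\Phi(0)=O^*(\kappa)$ and $\Phi'(v)=1+O^*(\kappa)$ for $v=O^*(\kappa)$. Since $v_{l+1}=v_l-\Phi(v_l)$, the mean value theorem gives $\Phi(v_{l+1})=O^*(\kappa)\Phi(v_l)$. Thus $v_K=O^*(\kappa)$ and $\tilde P_cf=\Gamma_0f+O^*(\rho)$.

Now $\tilde P_c=P_c^\circ S_{1+v_K}+O^*(\rho)$. By (A.3) and (A.4),
$$\tilde P_c=G''(1+W)S_{1+v}+O^*(\rho)$$
for some $W\in\mathcal D$ and $v=O^*(\kappa)$. Evaluating at $f$ gives
$$v\{1+O^*(\kappa)\}=-G''Wf+O^*(\rho).$$
The terms of $G''Wf$ are of three kinds:

- Those with $\alpha\cdot s\ge s_2$ are $O^*(h^{s_2})$.
- Those with $\alpha\in A_0$ are $O^*(\kappa\delta)$, because $\Gamma_\alpha f=0$.
- All others have $\alpha\notin A$ and are $O^*(\rho)$.

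So $v=v'+O^*(\kappa\delta+\rho)$ with $v'=O^*(h^{s_2})$. Facts 1 and 4 absorb $S_{1+v'}$ into $1+W$. □

By (A.1), the initial array satisfies the hypothesis of the lemma with $G'=G$ and $\delta=\kappa$.

Suppose the hypothesis holds before a round of Step 3. By (A.2), each new fold estimates $h\sum_c\tilde P_cD^\alpha\varphi_k$ without conditional bias and with variance $O^*(n^{-1})$. By Chebyshev's inequality its error is $O^*(n^{-1/2})$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy except with probability $O(Le^{-L^2/8})$.

Since $G''(1+h\sum_cW_c)$ is admissible, the new array satisfies the hypothesis with $\delta$ replaced by $\max(\kappa\delta,n^{-1/2})$. The final array therefore satisfies it with $\delta=n^{-1/2}$.

**(c) Bias.** From now on we condition on the folds and all cell memberships. We work with $\hat T$ before truncation, which can only reduce $|\hat T-\bar H|$.

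Because $\Gamma_\alpha b_c=0$, we have $G''D^\alpha b_c=O^*(n^{-1/2})$ for $\alpha\in A$. The lemma gives
$$\tilde P_cb_c=G''b_c+O^*(\kappa n^{-1/2}+\rho).$$
As $\sum\hat p_cb_c=0$, it follows that $\sum\hat p_c\tilde P_cb_c=o(n^{-1/2})$.

The function $H$ is Hölder of order $s_*$, because $g$ is bounded. By (2.1),
$$E_q(H\mid c)-E_p(H\mid c)=\frac{\operatorname{cov}_p(H,w\mid c)}{E_p(w\mid c)}=O(h^{s_*+\beta})=o(n^{-1/2}).$$
Hence the conditional mean of $\hat T-\bar H$ is $o(n^{-1/2})$.

**(d) Variance.** The conditional variance of $\bar H$ is $O(h^{2s_*}/M)=o(n^{-1})$.

Differentiate $P\mapsto P(T_{\mu,v_K}b_c)$ at $P_c$. The direct contribution to the gradient is $T_{\mu_c,v_K}b_c=b_c+O^*(\kappa)$. The gradients of $\mu$ and $v_K$ are $O^*(1)$ in $L^2(P_c)$. They are multiplied, respectively, by
$$-P_cD^{(1,0)}b_c+O^*(\kappa)\qquad\text{and}\qquad P_cD^{(0,1)}b_c+O^*(\kappa),$$
the second being absent in model 1. The constraints in Step 4 make both factors $O^*(\kappa)$. So the gradient is $b_c+O^*(\kappa)$ in $L^2(P_c)$.

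The cells are independent, and $\hat w_cI_c-b_c$ has supremum and total variation $O^*(1)$. By (A.1) and (A.2),
$$n_1\operatorname{var}\hat T=\sum_c\hat p_c\operatorname{var}_{P_c}(\hat w_cI_c-b_c)+O^*\{\kappa+(nh)^{-1}\}=Q+o(1).$$
In view of (2.2), it remains to prove that
$$\limsup Q\le V+\lambda_1+\cdots+\lambda_r$$
along every sequence of outcomes in the retained events.

Identify functions in $L^2(G_0)$ with their centered versions in $\mathcal H$. Let $\mathcal E$ be the span of $\varphi_1,\dots,\varphi_l$, with $l$ fixed and so large that the $G_0D^\alpha$, $\alpha\in A$, have rank $|A|-r$ on $\mathcal E$. Nonzero members of $\mathcal E$ are analytic and nonconstant, so the norm of $\mathcal H$ is a norm on $\mathcal E$. Define
$$\mathcal E_n=\{b\in\mathcal E:\Gamma_\alpha b=0,\ \alpha\in A\},\qquad\mathcal E_0=\{b\in\mathcal E:G_0D^\alpha b=0,\ \alpha\in A\}.$$

Take as a candidate for $b_c$ the projection on $\mathcal E_n$ of $\hat w_cI_c-\sum_{c'}\hat q_{c'}I_{c'}$. These projections have bounded coefficients and weighted mean zero, so they are feasible for large $n$.

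The step function $x\mapsto\hat w_cI_c$ converges to $x\mapsto\psi_x$ in $L^2(p;\mathcal H)$. This holds because cell averages of $w$ converge in $L^2(p)$ and $(t-\hat m)/\hat\sigma$ converges uniformly. Also $\hat G\to G_0$ in Kolmogorov distance. Therefore
$$Q\le V_{\rm Kuo}-\operatorname{tr}(\Pi_{\mathcal E_n}\Sigma)+o(1).$$

Every subsequence has a further subsequence along which $\mathcal E_n$ converges to a subspace $\mathcal E_\infty$. Since $\Gamma_\alpha\to G_0D^\alpha$ on $\mathcal E$, we have $\mathcal E_\infty\subset\mathcal E_0$. Moreover,
$$\dim\mathcal E_\infty\ge l-|A|=\dim\mathcal E_0-r.$$
The space $\mathcal E_0$ is orthogonal to $\mathcal L$. On a subspace of $\mathcal L^\perp$ of dimension at most $r$, the trace of $\Sigma$ is at most $\lambda_1+\cdots+\lambda_r$, by Ky Fan's principle. Hence
$$\limsup Q\le V_{\rm Kuo}-\operatorname{tr}(\Pi_{\mathcal E_0}\Sigma)+\lambda_1+\cdots+\lambda_r.$$

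Finally let $l\to\infty$. Suppose that $u\in\mathcal H$ is orthogonal to every $\mathcal E_0$. On the span of the Hermite functions, $b\mapsto G_0(ub)$ then vanishes on the common kernel of the $G_0D^\alpha$, and so is a linear combination of them. By continuity the same holds on the Schwartz space, that is, $u\in\mathcal L$. Thus the spaces $\mathcal E_0$ increase to a dense subspace of $\mathcal L^\perp$, and $\operatorname{tr}(\Pi_{\mathcal E_0}\Sigma)\to V_{\rm Kuo}-V$. □

### A3.1. Proof of Theorem 2

The second assertion follows from the first and Theorem 1, since $r=0$ rules out the case excluded there. We prove the first for model 2. For model 1, omit the scale coordinate throughout.

**(a) Preliminaries.** In $L^2(p;\mathcal H)$, let $\mathcal T$ be the subspace of functions $b(e)+u_x(e)$ with $b\in\mathcal H$ and $u_x\in\mathcal L$. The projection of $\psi$ on $\mathcal T$ is $E\psi_X+\Pi(\psi_x-E\psi_X)$. Hence
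$$V=\sup_{u\in\mathcal T\setminus\{0\}}\langle\psi,u\rangle^2/\|u\|^2. \tag{A.5}$$
It suffices to take the supremum over
$$u(x,e)=b(e)+\sum_{\alpha\in A}a_\alpha(x)\sigma_0(x)^{-|\alpha|}\ell_\alpha(e),$$
where the $a_\alpha$ are smooth, $b$ is a constant plus a smooth function of compact support, and $G_0b=G_0(eb)=0$. These functions are dense in $\mathcal T$. Indeed, such $b$ are dense in $\{1,e\}^\perp$, and the missing direction is supplied by $\ell_{(1,0)}$, since $G_0(e\ell_{(1,0)})=1$. Fix such a $u$.

For small $\vartheta$, put $d=1+\vartheta b$ and let $G_\vartheta$ have density $dg_0$. Let $d_\alpha(z)$ be the derivative of order $\alpha$ of $(u,v)\mapsto d\{(z-u)/v\}$ at $(0,1)$. Leibniz's rule gives
$$d\,D^\alpha\varphi=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}D^{\alpha'}(\varphi\,d_{\alpha-\alpha'}).$$
The set $A\cup\{0\}$ contains all indices below any of its members. So, with $\ell_0=1$, the law $G_\vartheta$ has scores
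$$\ell_\alpha^\vartheta=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\ell_{\alpha'}\,d_{\alpha-\alpha'}/d. \tag{A.6}$$
They have mean zero, as is seen by letting $\varphi$ tend to 1 through cutoffs. They converge to $\ell_\alpha$ in $L^2(G_0)$ as $\vartheta\to0$.

For a function $f$, write $f_{\mu,\nu}=\nu^{-1}f\{(\cdot-\mu)/\nu\}$. Integration against test functions shows that
$$\partial^\alpha_{\mu,\nu}(g_\vartheta)_{\mu,\nu}=\nu^{-|\alpha|}(\ell_\alpha^\vartheta g_\vartheta)_{\mu,\nu},\qquad\alpha\in A. \tag{A.7}$$
The right sides are continuous in $L^1$. By the fundamental theorem of calculus, these are therefore derivatives in $L^1$, and products of such densities may be differentiated by Leibniz's rule.

**(b) The prior.** Fix $B>0$ and $\eta\in(0,1/2)$. Draw $\vartheta$ from the density $\varpi$ of $Bn^{-1/2}Y$. Here $Y$ has a fixed $C^1$ density supported on $[-1,1]$, with finite Fisher information $J_Y$.

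Divide $[0,1]$ into $k=\lceil nL\rceil$ equal cells with centers $x_c$. Put $\delta_l=k^{-s_l}/L$ and $\delta^\alpha=\delta_1^{\alpha_1}\delta_2^{\alpha_2}$. Let $\chi$ be a Lipschitz function of period 1 with values in $[0,1]$. Choose it to vanish at the integers and to equal 1 outside a fraction $\eta$ of each period. On cell $c$ set
$$m=m_0+\vartheta a_{(1,0)}+\delta_1\xi_{c1}\chi(kx),\qquad\sigma=\sigma_0+\vartheta a_{(0,1)}+\delta_2\xi_{c2}\chi(kx),$$
and take $G=G_\vartheta$. If $A$ contains only first-order indices, the $\xi$-terms may be omitted.

Let $\omega$ be a smooth density with compact support in $(-1,1)^2$, and let $\omega_0$ be the uniform density on that square. Given $\vartheta$, the $\xi_c$ are independent with densities
$$\omega_c=(1-\eta)\omega+\eta\omega_0+\vartheta\sum_{\alpha\in A,\,|\alpha|\ge2}a_\alpha(x_c)\,\delta^{-\alpha}(-\partial)^\alpha\omega.$$
Since $s$ is noncritical, $\alpha\cdot s<1/2$ in this sum, and so $\vartheta\delta^{-\alpha}\to0$ uniformly. For large $n$, therefore, $\omega_c$ is a density and $\omega_c\ge(1-\eta)\omega$. In particular,
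$$\omega/\omega_c\le2,\qquad E\{(\omega/\omega_c)(\xi_c)-1\}^2=\int\omega^2/\omega_c-1\le2\eta. \tag{A.8}$$
The perturbations of $m_0$ and $\sigma_0$ have Hölder norms $O(1/L)$. So the prior is eventually supported in any given neighborhood of $\theta_0$ of the kind defined in Section 3.1.

**(c) Information.** Let $T$ be a bounded statistic, and condition on all the $x$-values. Differentiate $E(T\mid\vartheta,x)$ in $\vartheta$. In the terms arising from $\omega_c$, integrate by parts in $\xi_c$ and use (A.7). The powers of $\delta_1$ and $\delta_2$ cancel, leaving
$$\partial_\vartheta E(T\mid\vartheta,x)=E(TZ\mid\vartheta,x),\qquad Z=\sum_iu_i+Z'.$$
For a unit $i$ in cell $c$,
$$u_i=\frac{b(\varepsilon_i)}{1+\vartheta b(\varepsilon_i)}+\sum_{|\alpha|=1}\frac{a_\alpha(x_i)}{\sigma(x_i)}\ell^\vartheta_\alpha(\varepsilon_i)+\frac{\omega}{\omega_c}(\xi_c)\sum_{\alpha\in A,\,|\alpha|\ge2}a_\alpha(x_c)\Big\{\frac{\chi(kx_i)}{\sigma(x_i)}\Big\}^{|\alpha|}\ell^\vartheta_\alpha(\varepsilon_i).$$
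The remainder $Z'$ is a sum, with bounded coefficients, of products of scores from two or more distinct sample units in a common cell.

Given $(\vartheta,\xi,x)$, all these terms have mean zero, and terms involving different sets of units are orthogonal. A cell with $n_c$ sample units contributes at most polynomially many products in $n_c$, and none if $n_c\le1$. Since $n_c$ is binomial with mean $O(n/k)$,
$$EZ'^2\le C\sum_cE\{n_c^CI(n_c\ge2)\}=O(n^2/k)=o(n).$$
By (A.6), (A.8) and the choice of $\chi$,
$$E\{u_i-u(x_i,\varepsilon_i)\}^2\le C\eta+o(1), \tag{A.9}$$
where $C$ does not depend on $\eta$ or $B$. Thus
$$n^{-1}EZ^2\le\|u\|^2+C\eta^{1/2}+o(1).$$

**(d) The bound.** Put $\Psi=E(\bar H\mid\vartheta,x)$. Given $(\vartheta,x)$, the value $H(x_j)$ depends only on the $\xi_c$ of its own cell, and its range is $O(\delta_1+\delta_2)$. With $M_c$ denoting the nonsample counts,
$$E(\bar H-\Psi)^2=o(1)\,M^{-2}E\sum_cM_c^2=o(n^{-1}). \tag{A.10}$$

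Apply the differentiation formula in (c) to a single nonsample unit and the statistic $I(y_j\le t)$. The bound (A.9) holds for that unit too, and gives
$$E\,\partial_\vartheta\Psi=E\{I(y_j\le t)u_j\}=\langle\psi,u\rangle+O(\eta^{1/2})+o(1).$$

In (2.2) we may assume that $T\in[0,1]$. Integration by parts in $\vartheta$ yields
$$E\{(T-\Psi)(Z+\varpi'/\varpi)\}=E\,\partial_\vartheta\Psi.$$
Since $E(Z\mid\vartheta,x)=0$, we also have $E(Z+\varpi'/\varpi)^2=EZ^2+nJ_Y/B^2$. The Cauchy–Schwarz inequality and (A.10) now give
$$\liminf_n\inf_TnE(T-\bar H)^2\ge\frac{(|\langle\psi,u\rangle|-C\eta^{1/2})_+^2}{\|u\|^2+C\eta^{1/2}+J_Y/B^2}.$$

The maximum risk is at least the prior average. Also $\int H(1-H)q$ converges to its value at $\theta_0$, uniformly on the support of the prior. Let $B\to\infty$ and $\eta\to0$, take the supremum over $u$, and apply (A.5) and (2.2). □

### A3.2. Proof of Theorem 3

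By rescaling, assume that $G_0$ is standard normal. Then $\ell_\alpha$ is a polynomial of exact degree $\alpha_1+2\alpha_2$.

**(a) Lower bound.** Take $b$ as in A3.1(a), and put $\theta_\vartheta=(m_0,\sigma_0,G_\vartheta)$. For small $\vartheta$, a given neighborhood of $\theta_0$ contains a neighborhood of $\theta_\vartheta$. Theorem 2, applied at $\theta_\vartheta$, therefore gives
$$R^*\ge R\Big(\liminf_{\vartheta\to0}V(\theta_\vartheta)\Big).$$

Since $s_1<1/4$, the set $A$ contains $(2,0)$ as well as $(0,1)$. Differentiating $g_\vartheta=(1+\vartheta b)\phi$ gives
$$\frac{\ell^\vartheta_{(2,0)}-\ell^\vartheta_{(0,1)}}{\vartheta}=\frac{g_\vartheta''+(eg_\vartheta)'}{\vartheta g_\vartheta}=\frac{b''-eb'}{1+\vartheta b}.$$
So the score space at $\theta_\vartheta$ contains functions converging in $L^2(G_0)$ to a basis of $\mathcal L$, and one more converging to $b''-eb'$.

Suppose that $b''-eb'\notin\mathcal L$, and let $u_b$ be its normalized projection on $\mathcal L^\perp$. The quantity $\operatorname{tr}(\Pi\Sigma)$ increases with the subspace, and is continuous in a linearly independent basis of it. Also $dG_\vartheta/dG_0\to1$ uniformly. Hence
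$$\liminf_{\vartheta\to0}V(\theta_\vartheta)\ge V+\langle\Sigma u_b,u_b\rangle.$$

For $l\ge2$ we have $\mathrm{He}_l''-e\,\mathrm{He}_l'=-l\,\mathrm{He}_l$. Multiply $\mathrm{He}_l$ by expanding smooth cutoffs. Then restore $G_0b=G_0(eb)=0$ by adding vanishingly small multiples of 1 and of a fixed smooth function of compact support. This shows that the closure of the linear space of functions $b''-eb'$ contains every $\mathrm{He}_l$ with $l\ge2$. Since $e\in\mathcal L$, that closure contains $\mathcal L^\perp$. Thus $\sup_b\langle\Sigma u_b,u_b\rangle=\lambda_1$.

**(b) Upper bound.** If $s_*>1/6$, every index in $A$ has order at most 2. The scores of $(1,0)$, $(0,1)$, $(2,0)$, $(1,1)$ and $(0,2)$ have degrees 1, 2, 2, 3 and 4, and the two of degree 2 coincide. So $r=1$.

If $s_2\le2s_1$, Theorem 1 applies directly. Otherwise $A=\{(1,0),(0,1),(2,0)\}$ for both $(s_1,s_2)$ and $(s_1,2s_1)$, with the same $s_*$. Theorem 1 then applies with the latter exponents. In either case the bound is $R(V+\lambda_1)$.

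**(c) Positivity.** The function $(1-\Pi)\psi_x$ is continuous except for a jump of size $w(x)$ at $\tau(x)$. It therefore determines both $w(x)$ and $\tau(x)$. If $\lambda_1=0$, then $(1-\Pi)\psi_X$ is almost surely a fixed element of $\mathcal H$, and so $w$ and $\tau$ are almost everywhere constant. □
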